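# An exact minimax bound for finitely tuned risk-averse stochastic predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-averse MPC can be made implementable by writing the risk measure as an infimum of expectations and fixing the parameter in this infimum. The known performance bound then contains a term for the parameter mismatch. We determine how far other designs can reduce this loss. We consider finite plants with costs in $[0,1]$ whose optimal stationary risk is within a given budget and on which expected-cost MPC has no horizon error. For every weakly continuous, law-invariant risk measure with a convex parameterization, $m$ well-chosen fixed parameters give the same worst-case averaged performance as the best $m$ time-invariant controllers with finite lookahead. This remains true if the controllers are switched by a supervisor who knows the plant and its past, but not the current state. We obtain the minimax value in closed form for the averaged value-at-risk, and the exact order of the loss for Kullback–Leibler risk and for finite mixtures of averaged values-at-risk.

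## I. Introduction

A risk measure depends on the whole distribution of the cost, whereas a model predictive controller observes one path and predicts from its current state. For expected costs this difference is harmless [2]. For other risk measures, the best decision on the observed path can depend on what happens on the unobserved ones.

Schießl, Ou, Baumann, Faulwasser and Grüne [1] resolve this difficulty for risk measures $\rho(Z)=\inf_\theta\mathbb E[\Psi(Z,\theta)]$. They fix $\theta$ and apply expected-cost MPC. Under turnpike and regularity assumptions, their Theorem 18 bounds the averaged closed-loop risk by
$$\bar J\le \ell^s+\delta(N)+\gamma(\|\theta-\theta^s\|).\tag{1}$$
Here $\ell^s$ is the optimal stationary risk, $\theta^s$ the associated parameter, $\gamma\in\mathcal K_\infty$, and $\delta(N)\to0$ as the horizon $N$ grows. The parameter is fixed in a similar way for Markov decision processes in [3], and risk in the constraints is treated in [4]. These results leave open whether the need to fit a parameter is caused by the method. Another parameterization, a nonlinear objective or an adaptive rule might work with much less information about the plant.

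In this paper we show that, in the worst case and for a given risk budget, none of them does. We allow a design to consist of $m$ arbitrary time-invariant controllers with finite lookahead, its *tunings*. A supervisor who knows the plant and the past selects one before each new state is observed. We consider finite plants with costs in $[0,1]$, with $\ell^s\le c$ and with no horizon error, so that only the last term in (1) is at stake. For weakly continuous $\rho$ and $\Psi$ convex in $\theta$, the best possible guarantee is exactly that of the scheme from [1] with $m$ parameter values (Theorem 7). Its excess over the budget $c$ is as follows.

| Risk measure | Minimax excess |
|---|---|
| Averaged value-at-risk at level $\alpha$ | $(1-c)\Big[1-\big(\tfrac{1-c}{1-\alpha c}\big)^{1/m}\Big]$ |
| Kullback–Leibler risk | of order $(\ln m/m)^2$ |
| Mixture of averaged values-at-risk at $d$ levels in $(0,1)$ | of order $m^{-1/d}$ |

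For general controllers the worst-case plant depends on the lookahead. For MPC whose stage costs are infima of expectations, one plant works for all horizons. This gives lower bounds on any plant-independent $\gamma$ in (1).

The switching architecture is that of supervisory control [5]. The closest earlier model we know is the coordination complexity of Cummings et al. [6], which counts the bits that an informed coordinator must broadcast to locally informed agents. For matchings, they show that regularized prices are optimal up to a logarithmic factor in the number of bits. In our setting the fixed expected costs play the role of prices, and they are exactly optimal for every number of messages. Nisan and Segal [7] show that prices are necessary when a message must also certify optimality, which we do not require. Frongillo and Kash [8] bound the number of parameters needed to elicit a risk measure, which concerns its representations rather than controllers. Our fixed-point argument is inspired by those used for calibrated forecasting [9].

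Section II introduces the setting. Section III proves the minimax theorem, Section IV evaluates it for the three examples, and Section V concludes.

## II. Setting and preliminaries

### A. Problem formulation

A *plant* consists of a finite state set $\mathcal X$, a finite ordered control set $\mathcal U$, transition probabilities $p(x'\mid x,u)$ and a cost $g:\mathcal X\times\mathcal U\to[0,1]$. It can be written as $X(k+1)=f(X(k),U(k),W(k))$ with finitely supported i.i.d. noise, as in [1]. Controls are causal, and we also permit them to be randomized. For a risk measure $\rho$, the stage cost and the averaged performance are
$$\ell(X,U):=\rho(g(X,U)),\qquad \bar J:=\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\ell(X(k),U(k)).$$

A solution $(\mathbf X^s,\mathbf U^s)$ is a *stationary pair* if the law of $(X^s(k),U^s(k))$ does not depend on $k$. We write $P^s$ for the law of its cost and $\ell^s$ for its stage cost. The plant is *optimally operated* at this pair if the lower limit of the above averages is at least $\ell^s$ for all initial conditions and controls.

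### B. Parameterized risk measures

Let $\mathcal P$ be the set of probability laws on $[0,1]$ with the weak topology, in which it is compact. We write $\langle h,P\rangle:=\int h\,dP$, and $\delta_z$ for the point mass at $z$.

**Assumption 1.** The risk measure $\rho$ is monotone, translative and law-invariant, with $\rho(0)=0$. As a function on $\mathcal P$ it is continuous, and
$$\rho(P)=\inf_{\theta\in\Theta}\langle\Psi_\theta,P\rangle\tag{2}$$
for some set $\Theta$ and continuous functions $\Psi_\theta=\Psi(\cdot,\theta)$ on $[0,1]$.

We impose this assumption throughout. It implies that $\rho(\delta_z)=z$ and that $\rho$ is concave on $\mathcal P$. We call the parameterization *convex* if $\Theta$ is convex and each $\Psi(z,\cdot)$ is convex.

**Definition 2.** Let $\mathcal H:=\operatorname{conv}\{\Psi_\theta:\theta\in\Theta\}$. For a budget $c\in(0,1)$ and $m\in\mathbb N$, put $\mathcal P_c:=\{P:\rho(P)\le c\}$ and
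$$v_m(c):=\inf_{h_1,\dots,h_m\in\mathcal H}\ \sup_{P\in\mathcal P_c}\ \min_{1\le i\le m}\langle h_i,P\rangle,\qquad e_m(c):=v_m(c)-c.\tag{3}$$

Since $\delta_c\in\mathcal P_c$, we have $e_m(c)\ge0$. For a convex parameterization, every $h\in\mathcal H$ is bounded below by some $\Psi_\theta$, by Jensen's inequality. It then suffices to take $h_i=\Psi_{\theta_i}$ in (3).

### C. MPC schemes and their tunings

Let $\mathbb T(P)=\inf_{h\in\mathcal G}\langle h,P\rangle$ be real-valued, where $\mathcal G$ is any family of continuous functions. It need not be related to $\rho$.

**Algorithm 1 (Stagewise MPC with mapping $\mathbb T$ and horizon $N$).** At each time:

1. Measure the state $x$.
2. Minimize $\sum_{k=0}^{N-1}\mathbb T(g(X(k),U(k)))$ over non-randomized causal controls, with $X(0)\equiv x$.
3. Apply the smallest optimal value of $U(0)$.

For $\mathbb T=\langle h,\cdot\rangle$ we denote the resulting feedback by $\mu_{h,N}$. The choice $h=\Psi_\theta$ gives the fixed-parameter scheme [1, Algorithm 3], and $\mathbb T=\rho$ gives [1, Algorithm 2].

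**Definition 3.** The class $\mathfrak S_c$ consists of the plants that are optimally operated at a stationary pair with $\ell^s\le c$ and have *no horizon error*. By this we mean that, for all continuous $h$, all $N\ge2$ and all initial conditions, the closed loop under $\mu_{h,N}$ satisfies
$$\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\mathbb E[h(g(X(k),U(k)))]\le\langle h,P^s\rangle.\tag{4}$$

In the proof of (1), the turnpike assumptions serve to establish (4) for $h=\Psi_\theta$, with an additional term $\delta(N)$.

We compare the fixed-parameter scheme with the following larger class of designs.

**Definition 4.** A *controller* assigns a probability distribution on $\mathcal U$ to each plant and each state $x$. It has *lookahead* $N$ if it acts identically at $x$ for any two plants with the same $\mathcal X,\mathcal U$ whose costs and transition probabilities agree at all states reachable from $x$ in at most $N$ steps.

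Given $m$ controllers, a *supervisor* chooses indices $\sigma(k)\in\{1,\dots,m\}$, and $U(k)$ is drawn from controller $\sigma(k)$ at $X(k)$. The index $\sigma(k)$ may depend on the entire plant, on $k$, on the history up to time $k-1$ and on independent randomness.

Algorithm 1 has lookahead $N$. So does any other rule applied to the $N$-step scenario tree, for instance MPC with a nested risk measure.

## III. Limits of risk-averse stochastic MPC

We begin with a static problem. For a finite set $F\subset\mathcal P$, a *menu* is a nonempty subset $A\subseteq F$. A *choice rule* $C$ assigns to each menu a law $C(A)\in\operatorname{conv}A$, which describes a possibly randomized selection. The next lemma finds one distribution of menus on which $m$ given rules all perform badly, although a good selection exists.

**Lemma 5.** For all $c,m$ and $\varepsilon>0$ there is a finite set $F\subset\mathcal P_c$ of finitely supported laws with the following property. For any choice rules $C_1,\dots,C_m$ there are a probability distribution $\pi$ on the menus and a law $P^*\in F$ such that $P^*\in A$ whenever $\pi_A>0$, and
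$$\rho\Big(\sum_A\pi_AC_i(A)\Big)\ge v_m(c)-\varepsilon\qquad\text{for all }i.\tag{5}$$

*Proof.* Write $v=v_m(c)$ and $\eta=\varepsilon/3$. The open sets $\{P:\langle\Psi_\theta,P\rangle<\rho(P)+\eta\}$ cover $\mathcal P$. Take a finite subcover, and let $\mathcal H_0\subseteq\mathcal H$ be the convex hull of the corresponding functions. It is compact and finite-dimensional, and
$$\min_{h\in\mathcal H_0}\langle h,P\rangle\le\rho(P)+\eta\qquad\text{for all }P\in\mathcal P.\tag{6}$$

For $\mathbf h=(h_1,\dots,h_m)\in\mathcal H_0^m$ put $w_P(\mathbf h):=\min_i\langle h_i,P\rangle$. By (3), each $\mathbf h$ admits some $P\in\mathcal P_c$ with $w_P(\mathbf h)>v-\eta$. Rounding the values of $P$ down to a fine grid preserves this inequality, and by monotonicity it keeps the law in $\mathcal P_c$. The inequality is an open condition on $\mathbf h$. Compactness therefore gives a finite set $F\subset\mathcal P_c$ of finitely supported laws such that
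$$\max_{P\in F}w_P(\mathbf h)>v-\eta\qquad\text{for all }\mathbf h\in\mathcal H_0^m.\tag{7}$$

Now let the choice rules be given. Draw $t$ uniformly from $[v-2\eta,v-\eta]$ and form the menu
$$A(\mathbf h,t):=\{P\in F:w_P(\mathbf h)\ge t\}.$$
By (7), a maximizer of $w_P(\mathbf h)$ over $F$ belongs to this menu for every $t$. Let $\pi(\mathbf h)$ be the distribution of the menu. We have $A(\mathbf h,t)=A$ exactly when
$$\max_{P\in F\setminus A}w_P(\mathbf h)<t\le\min_{P\in A}w_P(\mathbf h),$$
with $\max\emptyset=-\infty$. Hence $\pi(\mathbf h)$ is continuous in $\mathbf h$, and so are the laws $Q_i(\mathbf h):=\sum_A\pi_A(\mathbf h)C_i(A)$.

The correspondence
$$\mathbf h\mapsto\prod_{i=1}^m\operatorname*{arg\,min}_{h\in\mathcal H_0}\langle h,Q_i(\mathbf h)\rangle$$
maps the compact convex set $\mathcal H_0^m$ into itself. It has a closed graph and nonempty convex values, so Kakutani's theorem [10] provides a fixed point $\mathbf h$. At this point, (6) gives
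$$\rho(Q_i(\mathbf h))\ge\langle h_i,Q_i(\mathbf h)\rangle-\eta.$$
Every element $P$ of every menu $A(\mathbf h,t)$ satisfies $\langle h_i,P\rangle\ge v-2\eta$, and $Q_i(\mathbf h)$ is a mixture of such elements. This proves (5) for $\pi=\pi(\mathbf h)$. For $P^*$ we take a maximizer in (7). ∎

Next we turn the menus into a plant that waits for jobs and decides how to carry out each one. Fix $F$ as in Lemma 5 and an integer $T\ge2$. For a distribution $\pi$ on the menus, the plant $\Sigma_\pi$ has the control set $F$, in a fixed order, and three kinds of states.

- From the *rest state* $o$, it stays at $o$ with probability $1/2$ and moves to the menu $A$ with probability $\pi_A/2$.
- Every menu $A$ is a *decision state*. The control $u$ selects $P=u$ if $u\in A$, and the first element of $A$ otherwise. The next state is $(A,P,z,1)$, with $z$ drawn from $P$.
- From a *job state* $(A,P,z,j)$, it moves to $(A,P,z,j+1)$ if $j<T$, and to $o$ if $j=T$.

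The cost is $z$ at job states with $j<T$, and zero elsewhere. The plants $\Sigma_\pi$ differ only in the transition out of $o$. Put $\tau:=(T-1)/(T+3)$.

**Lemma 6.**

1. At a decision state $A$, Algorithm 1 with $N\ge2$ selects a minimizer of $\mathbb T$ over $A$. The selection depends neither on $\pi$ nor on $N$.
2. If all menus with $\pi_A>0$ have a common element, then $\Sigma_\pi\in\mathfrak S_c$.
3. If $m$ controllers induce the choice rules $C_1,\dots,C_m$ on $\Sigma_\pi$, then for every supervisor and initial condition,
$$\liminf_{k\to\infty}\ell(X(k),U(k))\ge\tau\min_i\rho\Big(\sum_A\pi_AC_i(A)\Big).$$

*Proof.* 1) If $P$ is selected, the predicted cost has law $P$ at the stages $1,\dots,\min\{N,T\}-1$. It is zero at the stages $0$ and $T$, and $X(T+1)=o$. The optimal cost of any remaining stages is an infimum, over sequences of functions in $\mathcal G$, of optimal expected costs starting from $o$. By dynamic programming, these do not depend on the earlier history. Thus the optimal selections are exactly the minimizers of $\mathbb T$ over $A$, and ties are broken by the fixed order.

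2) The phase of the plant (rest, decision, or job stage $j$) is an irreducible aperiodic Markov chain that the control does not affect. Its stationary probability of rest is $2/(T+3)$. For $n\ge1$ we therefore have
$$\mathbb P(X(n)=A)=a_n\pi_A,\qquad a_n:=\tfrac12\mathbb P(X(n-1)=o)\to\frac1{T+3}.$$
Let $R_{n,A}\in\operatorname{conv}A$ be the mean of the law selected at time $n$, given $X(n)=A$. For $k\ge T$, the cost at time $k$ has the law
$$P_k=(1-\tau_k)\delta_0+\sum_{n=k-T+1}^{k-1}a_n\sum_A\pi_AR_{n,A},\qquad \tau_k:=\sum_{n=k-T+1}^{k-1}a_n\to\tau.\tag{8}$$
Under every control, all limit points of $(P_k)$ thus lie in the polytope
$$\mathcal R:=\Big\{(1-\tau)\delta_0+\tau\sum_A\pi_AR_A:\ R_A\in\operatorname{conv}A\Big\}.$$

By concavity, $\rho$ attains its minimum over $\mathcal R$ at a point $P^s$ given by pure selections $R_A=P_A\in A$. The feedback $A\mapsto P_A$, started in its invariant distribution, is a stationary pair with cost law $P^s$. Continuity of $\rho$ gives $\liminf_k\rho(P_k)\ge\rho(P^s)$ for every control, so the plant is optimally operated at this pair. For a common element $P^*$ of the menus, monotonicity gives
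$$\ell^s\le\rho((1-\tau)\delta_0+\tau P^*)\le\rho(P^*)\le c.$$
Finally, under $\mu_{h,N}$, part 1 and (8) give $\langle h,P_k\rangle\to\min_{R\in\mathcal R}\langle h,R\rangle\le\langle h,P^s\rangle$. This proves (4).

3) Conditionally on $X(n-1)=o$, the state $X(n)$ is independent of $\sigma(n)$. Whenever $a_n\pi_A>0$, it follows that
$$R_{n,A}=\sum_i\mathbb P\big(\sigma(n)=i\mid X(n-1)=o\big)\,C_i(A),$$
with weights that do not depend on $A$. By (8), $P_k$ is a mixture of $\delta_0$, with weight $1-\tau_k$, and the $m$ laws $\sum_A\pi_AC_i(A)$. Concavity and $\rho(\delta_0)=0$ prove the claim. ∎

We can now prove the main result.

**Theorem 7.** Let Assumption 1 hold, and let $c\in(0,1)$, $m\in\mathbb N$ and $\varepsilon>0$.

(i) There are $h_1,\dots,h_m\in\mathcal H$ such that every plant in $\mathfrak S_c$ has an index $i$ for which $\mu_{h_i,N}$ achieves
$$\bar J\le v_m(c)+\varepsilon$$
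for all $N\ge2$ and all initial conditions. For a convex parameterization one can take $h_i=\Psi_{\theta_i}$.

(ii) For every $N$ and any $m$ controllers with lookahead $N$, there is a plant in $\mathfrak S_c$ on which
$$\liminf_{k\to\infty}\ell(X(k),U(k))\ge v_m(c)-\varepsilon\tag{9}$$
for every supervisor and initial condition. In particular, $\bar J-\ell^s\ge e_m(c)-\varepsilon$.

(iii) If the controllers are given by Algorithm 1 with mappings $\mathbb T_1,\dots,\mathbb T_m$, then one plant in $\mathfrak S_c$ satisfies (9) for all $N\ge2$.

*Proof.* (i) This is the argument of [1, Theorem 18]. Take $h_1,\dots,h_m$ within $\varepsilon$ of the infimum in (3). Since $P^s\in\mathcal P_c$, some $i$ satisfies $\langle h_i,P^s\rangle\le v_m(c)+\varepsilon$. The claim follows from $\rho\le\langle h_i,\cdot\rangle$ and (4).

(ii) Take $F$ from Lemma 5 with accuracy $\varepsilon/2$. Choose $T>N$ so large that $(1-\tau)v_m(c)\le\varepsilon/2$. The state $o$ cannot be reached from a decision state within $N$ steps. Hence the controllers induce choice rules $C_1,\dots,C_m$ on $\Sigma_\pi$ that do not depend on $\pi$. Let $\pi$ be the distribution that Lemma 5 provides for these rules. By Lemma 6, $\Sigma_\pi\in\mathfrak S_c$, and the left-hand side of (9) is at least
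$$\tau\big(v_m(c)-\varepsilon/2\big)\ge v_m(c)-\varepsilon.$$

(iii) By part 1 of Lemma 6, the choice rules are independent of both $\pi$ and $N$. The proof of (ii) therefore applies without the requirement $T>N$. ∎

**Remark 8.** (i) The theorem covers adaptive tuning with finite memory. Consider a time-invariant rule with finite lookahead that computes both its control and the next value of a $b$-bit register. The register value on arrival at time $k$ is an admissible $\sigma(k)$. Its worst-case suboptimality is therefore at least $e_{2^b}(c)$. Adaptation with unlimited memory is not restricted.

(ii) The two information restrictions exclude trivial solutions. A controller that sees the entire plant can compute $\theta^s$ itself, which is why the plant in Theorem 7(ii) depends on $N$. A supervisor that sees both the entire plant and the current state could encode the control in $\sigma(k)$.

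The lower bound is not caused by a failure of the turnpike property. Assumption 17 of [1] is optimal operation. Assumption 16 of [1] concerns the problem with fixed $\theta$. It requires optimal operation, the finite and infinite horizon distributional turnpike properties on a ball containing the closed loop, and continuity of the optimal value functions shifted by the stationary cost.

**Proposition 9.** Let $\Sigma_\pi$ be the plant from the proof of Theorem 7(ii). Suppose that the infimum in (2) for $P^s$ is attained at some $\theta^s$, as it always is for the averaged value-at-risk. Raise the cost from $0$ to $1$ at the states $(A,P,z,T)$ with $P\ne P_A$. The new plant has the same $\ell^s$ and still satisfies (9). It satisfies [1, Assumption 17] and, for $\theta=\theta^s$, [1, Assumption 16].

*Proof.* Since $T>N$, the choice rules do not change. No cost decreases, and the cost of the stationary pair is unchanged. Thus (9) and optimal operation persist. Put $h=\Psi_{\theta^s}$. Optimal operation for the expected cost $h\circ g$ follows from $\langle h,\cdot\rangle\ge\rho$, with equality at $P^s$.

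Move the mass $1-\tau$ of $P^s$ from $0$ to any point $z$. The resulting law $P'$ satisfies $\langle h,P'\rangle\ge\rho(P')\ge\rho(P^s)=\langle h,P^s\rangle$, so $h(z)\ge h(0)$. Consequently,
$$h(0)\le\langle h,P^s\rangle\le c<1\le h(1).$$
Moreover, $P_A$ minimizes $\langle h,\cdot\rangle$ over $A$ whenever $\pi_A>0$. Otherwise some $R\in\mathcal R$ would satisfy $\rho(R)\le\langle h,R\rangle<\ell^s$.

Selecting $P\neq P_A$ at such a menu therefore lowers no expected stage cost and strictly raises the last one of the job. Every optimal control for $h\circ g$ on a horizon $M\le\infty$ thus selects $P_A$ in all jobs that start after time $0$ and end within the horizon. For $T<k\le M-T$, its state has the same law as under the feedback $A\mapsto P_A$. This law converges geometrically in total variation, uniformly in the initial condition, which gives both turnpike properties on the whole space of distributions.

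It also follows that the shifted optimal values are bounded uniformly in $M$ and the initial state. They are linear in the initial law, and hence uniformly Lipschitz in total variation. ∎

The modified plant may have a positive horizon error for short horizons, as (1) permits. Returning to $\mathfrak S_c$, we obtain a bound on the function $\gamma$.

**Corollary 10.** Consider Algorithm 1 with any family of mappings $\mathbb T_\xi$, where $\xi\in\Xi\subseteq[0,1]^q$, and let $\gamma\in\mathcal K_\infty$. Suppose that every plant in $\mathfrak S_c$ has some $\xi^s\in\Xi$ such that
$$\bar J\le\ell^s+\delta(N)+\gamma(\|\xi-\xi^s\|_\infty)$$
for all $\xi$ and $N\ge2$, where $\delta(N)\to0$ may depend on the plant and on $\xi$. Then $\gamma(1/n)\ge e_{n^q}(c)$ for all $n\in\mathbb N$.

*Proof.* Divide $[0,1]^q$ into $n^q$ cubes of side $1/n$, and choose a point of $\Xi$ in each cube that meets $\Xi$. Apply Theorem 7(iii) to these mappings, repeating some if necessary. One chosen point is within $1/n$ of the value $\xi^s$ for the resulting plant. Hence $e_{n^q}(c)-\varepsilon\le\delta(N)+\gamma(1/n)$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

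## IV. Examples

We now compute $e_m(c)$ for the two risk measures used in [1], and then for spectral risk measures. All three parameterizations are convex. In each case with matching bounds, we also give parameters that attain the optimal order of $\bar J-\ell^s$ without knowledge of $c$.

### A. Averaged value-at-risk

For $\alpha\in(0,1)$, let $\Psi(z,\theta)=\theta+\alpha^{-1}(z-\theta)^+$ with $\theta\in\mathbb R$, cf. [11]. Projecting $\theta$ onto $[0,1]$ does not increase $\Psi$ on $[0,1]$. We may therefore take $\Theta=[0,1]$, and Assumption 1 holds.

**Theorem 11.** For the averaged value-at-risk and all $c\in(0,1)$ and $m\in\mathbb N$,
$$e_m(c)=(1-c)\left[1-\Big(\frac{1-c}{1-\alpha c}\Big)^{1/m}\right].\tag{10}$$

*Proof.* Put $\beta=1/\alpha-1$ and $G_P(\theta)=\langle\Psi_\theta,P\rangle$. This function is convex with slopes at least $-\beta$, and it satisfies $G_P(\theta)\ge\theta$ and $G_P(1)=1$. If $P\in\mathcal P_c$, there is thus some $t\in[0,c]$ with $G_P(t)\le c$, and
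$$G_P(\theta)\le G_t(\theta):=c+\max\Big\{\beta(t-\theta),\ (1-c)\frac{\theta-t}{1-t}\Big\}\qquad\text{on }[0,1].$$
Equality holds for the law with mass $\alpha(c-t)/(1-t)$ at $1$ and the remaining mass at $t$, which has risk $c$. Therefore
$$v_m(c)=\inf_{\theta_1,\dots,\theta_m}\ \max_{t\in[0,c]}\ \min_iG_t(\theta_i).$$

Fix $0<e<1-c$ and put $\lambda=1-e/(1-c)$. For $t\in[0,c]$, the inequality $G_t(\theta)\le c+e$ is equivalent to
$$t_-:=1-\frac{1-\theta}{\lambda}\ \le\ t\ \le\ \theta+\frac e\beta=:t_+.$$
With $y(t):=1-t+(1-c)/\beta$, we have $y(t_+)=\lambda y(t_-)>0$. In the coordinate $\ln y$, every interval $[t_-,t_+]$ thus has length $\ln(1/\lambda)$. Any left endpoint $t_-\in[0,c]$ is obtained from $\theta=1-\lambda(1-t_-)\in[0,1]$. Hence $m$ such intervals can cover $[0,c]$ if and only if
$$\lambda^m\le\frac{y(c)}{y(0)}=\frac{1-c}{1-\alpha c}.$$
The smallest $e$ with this property is (10). ∎

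For the level $\alpha=0.05$ used in [1] and $c=1/2$, the best guarantee with a single controller is about $0.744$. To guarantee $0.51$, exactly $34$ tunings are needed.

If no budget is known, take $\theta_i=(i-\alpha)/m$. The slopes of $G_P$ lie in $[-\beta,1]$, so a minimizer in $[(i-1)/m,i/m]$ gives
$$G_P(\theta_i)\le\rho(P)+\frac{1-\alpha}{m}.\tag{11}$$
By (4), these parameters guarantee $\bar J-\ell^s\le(1-\alpha)/m$. Conversely, (10) and $x^{1/m}\le1-(1-x)/m$ give $e_m(1/2)\ge(1-\alpha)/(4m)$. The uniform grid is thus within a factor of four of every design in Definition 4. By Corollary 10, no bounded scalar parameter allows a plant-independent $\gamma(r)=o(r)$.

### B. Kullback–Leibler risk

For a constraint level $\kappa>0$, let
$$\Psi(z,\theta)=\theta_1\kappa+\theta_2+\theta_1e^{(z-\theta_2)/\theta_1}-\theta_1,\qquad\theta_1>0,\quad\theta_2\in\mathbb R.$$
Minimizing over $\theta_2$ gives the entropic value-at-risk [12],
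$$\rho(P)=\inf_{t>0}\Phi_P(t),\qquad\Phi_P(t):=t\kappa+t\ln\mathbb E_P[e^{Z/t}].$$
Let $Q_t$ be the law whose density with respect to $P$ is proportional to $e^{z/t}$. Differentiation yields
$$\Phi_P'=\kappa-\mathrm{KL}(Q_t\|P),\qquad\Phi_P''=t^{-3}\operatorname{Var}_{Q_t}(Z),\qquad\Phi_P=\mathbb E_{Q_t}[Z]+t\Phi_P'.\tag{12}$$

The continuous extension of $\Phi_P$ to $t=0$ has a minimizer $t^*\in[0,1/\kappa]$, since $\Phi_P(0)\le1$ and $\Phi_P(t)\ge t\kappa$. As $\Phi_P'\le\kappa$, its minimum over $[\eta,\eta+1/\kappa]$ is within $\kappa\eta$ of $\rho(P)$. That minimum is continuous in $P$, so $\rho$ is continuous and Assumption 1 holds.

**Theorem 12.** For fixed $\kappa>0$ and $c\in(0,1)$, we have $e_m(c)\asymp(\ln m/m)^2$ as $m\to\infty$.

*Proof.* We always have $\langle\Psi_\theta,P\rangle\ge\Phi_P(\theta_1)$. For $\theta=(t,v-t\kappa)$,
$$\langle\Psi_\theta,P\rangle=v+t\big(e^{(\Phi_P(t)-v)/t}-1\big),$$
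which is at most $v$ whenever $\Phi_P(t)\le v$. Hence
$$v_m(c)=\inf_{t_1,\dots,t_m>0}\ \sup_{P\in\mathcal P_c}\ \min_i\Phi_P(t_i).\tag{13}$$

*Upper bound.* For positive $t\ge t^*$, convexity and (12) give $\mathrm{KL}(Q_t\|P)\le\kappa$. The log-density $L=\ln(dQ_t/dP)$ is at most $1/t$. Since $xe^{-x}\le1$ and $x^2e^{-x}\le1$ for $x\ge0$, both $\mathbb E_{Q_t}[L^-]$ and $\mathbb E_{Q_t}[(L^-)^2]$ are at most $1$. It follows that $\mathbb E_{Q_t}[L^+]\le\kappa+1$ and
$$t^2\Phi_P''(t)=t\operatorname{Var}_{Q_t}(L)\le t\,\mathbb E_{Q_t}[L^2]\le\kappa+1+t.$$

For small $\eta>0$, use the grid $\eta(1+\sqrt\eta)^j$, $j\ge0$, up to its first point above $1/\kappa$. It has $O(\eta^{-1/2}\ln(1/\eta))$ points. If $t^*\le\eta$, then $\Phi_P(\eta)\le\rho(P)+\kappa\eta$. Otherwise $\Phi_P'(t^*)=0$, and some grid point $t$ lies in $[t^*,(1+\sqrt\eta)t^*]$. Taylor's formula gives
$$\Phi_P(t)\le\rho(P)+\tfrac12(\kappa+1+2/\kappa)\,\eta.$$
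If $\eta$ is a sufficiently large constant multiple of $(\ln m/m)^2$, the grid has at most $m$ points.

*Lower bound.* For $0<r<c$, let $a=(c-r)/(1-r)$, and let $p\in(0,r)$ be the unique solution of
$$r\ln\frac rp+(1-r)\ln\frac{1-r}{1-p}=\kappa.$$
Put
$$P=(1-p)\delta_a+p\delta_1,\qquad u=(1-a)\Big/\ln\frac{r(1-p)}{p(1-r)}.$$
Then $Q_u=(1-r)\delta_a+r\delta_1$. By (12), $\Phi_P'(u)=0$ and $\rho(P)=\Phi_P(u)=c$. The equation for $p$ can be rewritten as
$$\kappa=\frac{r(1-a)}u+\ln\frac{1-r}{1-p},$$
so $u/r\to(1-c)/\kappa$ as $r\to0$. By continuity, small values of $r$ produce every $u$ in some interval $(0,u_0]$ with $u_0\le1$, and $r\asymp u$ there.

If $|t-u|\le u^2/2$, then $|1/t-1/u|\le1$, and hence $dQ_t/dQ_u\ge e^{-1}$. This gives $\operatorname{Var}_{Q_t}(Z)\ge e^{-1}r(1-r)(1-a)^2$. Thus $\Phi_P''(t)\ge2b/u^2$ on this interval, with $b>0$ independent of $u$. By convexity,
$$\Phi_P(t)-c\ge b\min\{|t/u-1|,\ u/2\}^2\qquad\text{for all }t>0.$$

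Suppose that $e_m(c)<\eta$ with $\eta$ small, and take corresponding $t_1,\dots,t_m$ in (13). For $u\in[\eta^{1/4},u_0]$ we have $bu^2/4>\eta$, so some $i$ satisfies $|t_i/u-1|\le\sqrt{\eta/b}$. Each $t_i$ serves an interval of length $O(\sqrt\eta)$ in the coordinate $\ln u$. Therefore
$$\ln(u_0\eta^{-1/4})\le Cm\sqrt\eta$$
for a constant $C$. This fails for large $m$ if $\eta$ is a sufficiently small constant multiple of $(\ln m/m)^2$. ∎

Changing $\theta_2$ applies a positive affine transformation to $\Psi_\theta$ and leaves the feedback unchanged. By (4), the feedback therefore achieves $\bar J\le\Phi_{P^s}(\theta_1)$. The geometric grid thus guarantees $\bar J-\ell^s=O((\ln m/m)^2)$ without knowledge of $c$.

### C. Spectral risk measures

Let $\rho=\int\mathrm{AVaR}_\alpha\,\nu(d\alpha)$, where $\nu$ is a probability measure on $(0,1]$ with $\int\alpha^{-1}\nu(d\alpha)<\infty$, cf. [13]. Choosing one threshold $\theta(\alpha)\in[0,1]$ for each level gives a convex parameterization, cf. [14]. With $S_P(z)=P((z,1])$, we have
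$$\rho(P)=\int_0^1\varphi(S_P(z))\,dz,\qquad\varphi(x):=\int\min\{x/\alpha,1\}\,\nu(d\alpha).$$
The function $\varphi$ is concave, nondecreasing and Lipschitz, with $\varphi(0)=0$ and $\varphi(1)=1$. In particular, Assumption 1 holds.

**Theorem 13.** Let $c\in(0,1)$ and $d\ge1$. If the support of $\nu$ contains at least $d$ points of $(0,1)$, there is $b>0$ such that $e_m(c)\ge b\,m^{-1/d}$ for all $m$. If it contains exactly $d$ such points, then also $e_m(c)\le2m^{-1/d}$.

*Proof.* Put $n=\lfloor m^{1/d}\rfloor$. For the upper bound, use the grid from (11) with $n$ points at each of the $d$ levels, and set $\theta(1)=0$. These $n^d\le m$ parameters approximate $\rho$ on all of $\mathcal P$ within $1/n\le2m^{-1/d}$.

For the lower bound, choose disjoint intervals $[l_j,r_j]\subset(0,1)$, $j=1,\dots,d$, in decreasing order, each with a support point in its interior. Since $\varphi$ is not affine on any of them,
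$$\Delta:=\min_j\Big[\varphi\Big(\frac{l_j+r_j}2\Big)-\frac{\varphi(l_j)+\varphi(r_j)}2\Big]>0.$$
Put $w=\min\{c,(1-c)\varphi(l_d)\}$ and split $[c-w,c)$ into $d$ equal blocks. For $(k_1,\dots,k_d)\in\{0,\dots,n\}^d$, define a survival function that equals

- $1$ on $[0,c-w)$;
- $r_j$ on the first fraction $k_j/n$ of block $j$, and $l_j$ on the rest of that block;
- a constant $p\in[0,l_d]$ on $[c,1)$.

Its risk is $c-w+I+(1-c)\varphi(p)$, where $I\in[0,w]$ is the contribution of the blocks. By the choice of $w$, we can select $p$ so that the risk is exactly $c$.

For any two of these laws $P,P'$, there is an interval of length at least $w/(dn)$ on which one survival function equals $l_j$ and the other $r_j$. Using concavity of $\varphi$ elsewhere, we obtain
$$\rho\Big(\frac{P+P'}2\Big)\ge c+\frac{\Delta w}{dn}.$$
There are $(n+1)^d>m$ laws. For any $h_1,\dots,h_m\in\mathcal H$, two of them therefore share a minimizing index $i$ in (3). For this pair,
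$$\max\{\langle h_i,P\rangle,\langle h_i,P'\rangle\}\ge\rho\Big(\frac{P+P'}2\Big).$$
This proves the claim with $b=\Delta w/d$. ∎

By Corollary 10, a plant-independent bound $\gamma(r)=Cr^\zeta$ with $q$ bounded parameters requires $q\ge\zeta d$. If $\nu$ has infinite support, no stagewise MPC scheme with finitely many bounded parameters admits such a bound for any $\zeta>0$. An example is $\rho(Z)=\mathbb E[\max\{Z,Z'\}]$ with an independent copy $Z'$, for which $\nu(d\alpha)=2\alpha\,d\alpha$.

## V. Conclusion

We determined the best averaged risk that $m$ time-invariant controllers with finite lookahead can guarantee on finite plants with costs in $[0,1]$, a given risk budget and no horizon error. For weakly continuous risk measures with a convex parameterization, the fixed-parameter scheme of [1] attains this value to arbitrary accuracy. Nonlinear objectives, randomization and switching based on the past do not improve it.

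Two questions remain open. Without a given budget, we determined the minimax suboptimality in the examples only up to constant factors. Moreover, our worst-case plants are built from finite menus, and it is not clear whether the same limits hold for linear systems with convex costs.

## References

[1] J. Schießl, R. Ou, M. H. Baumann, T. Faulwasser, and L. Grüne. Towards turnpike-based performance analysis of risk-averse stochastic predictive control. arXiv:2504.00701, 2025.

[2] J. Schießl, R. Ou, T. Faulwasser, M. H. Baumann, and L. Grüne. Near-optimal performance of stochastic economic MPC. arXiv:2403.15159, 2024.

[3] L. Xia, L. Zhang, and P. W. Glynn. Risk-sensitive Markov decision processes with long-run CVaR criterion. *Prod. Oper. Manag.*, 32:4049–4067, 2023.

[4] J. Schießl, R. Ou, M. H. Baumann, T. Faulwasser, and L. Grüne. Closed-loop analysis of linear stochastic MPC with risk-averse constraints. arXiv:2604.11183, 2026.

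[5] A. S. Morse. Supervisory control of families of linear set-point controllers, Part 1: Exact matching. *IEEE Trans. Automat. Control*, 41, 1996.

[6] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu. Coordination complexity: Small information coordinating large populations. arXiv:1508.03735, 2015.

[7] N. Nisan and I. Segal. The communication requirements of efficient allocations and supporting prices. *J. Econom. Theory*, 129, 2006.

[8] R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. *Biometrika*, 108, 2021.

[9] S. M. Kakade and D. P. Foster. Deterministic calibration and Nash equilibrium. *J. Comput. System Sci.*, 74, 2008.

[10] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Math. J.*, 8:457–459, 1941.

[11] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *J. Bank. Finance*, 26:1443–1471, 2002.

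[12] A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. *J. Optim. Theory Appl.*, 155, 2012.

[13] C. Acerbi. Spectral measures of risk: A coherent representation of subjective risk aversion. *J. Bank. Finance*, 26:1505–1518, 2002.

[14] A. Pichler. Spectral risk measures, with adaptions for stochastic optimization. arXiv:1209.3570, 2012.
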